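# Benign Overfitting with Finite-Variance, Input-Dependent Feature Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Su and Sejdinovic proposed that noise in random features regularizes the minimum norm interpolator, and bounded its risk for Gaussian process features with additive Gaussian noise. We determine this risk up to a factor $1+o(1)$ for a much larger class of models. The noise needs only uniformly integrable second moments, and its law may depend on both the input and the neuron. This covers heavy-tailed noise, dropout and stochastic binary neurons. The input distribution is arbitrary and the target need not be realizable. The risk equals that of a kernel ridge regression plus an explicit cost of interpolation, which depends on the noise only through its conditional variance. Away from the interpolation threshold and at a fixed noise level, overfitting is benign if and only if the ratio of features to samples diverges. With a tuned noise level, the interpolator attains the minimax rate.

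## 1 Introduction

A random feature model predicts with a linear combination of $s$ functions $z(\cdot,w_j)$ whose parameters are drawn at random. Classical theory recommends a penalty on the coefficients. Yet when $s$ exceeds the sample size $n$, an exact fit to noisy labels can still predict well. This is called *benign overfitting* [2].

Li, Su and Sejdinovic [1] attributed it to noise in the features. Their Theorem 1 concerns Gaussian process features with i.i.d. Gaussian noise of total variance $\sigma_0^2=s^{-\alpha}$, a realizable target, and a condition on the empirical spectrum. It states a bias bound containing the term $\sigma_0+\sigma_0^2$ and a variance bound of order $s/n^2$. Their Corollary 1 states the same bounds for subgaussian noise.

Sharper results are now known for related models.

- In linear regression, matching bounds and exact formulas hold under subgaussian or concentration assumptions on the whitened covariates [3, 4].
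- For random features, they hold under hypercontractivity or Hanson–Wright conditions on the kernel eigenfunctions [5, 6].
- Additive input noise has been treated for subgaussian factor models [7], for ReLU features of subgaussian inputs [8], and for data of fixed rank with rotationally invariant noise [9].
- Noise injection and data augmentation in random feature models are studied in [10, 11], and regression with heterogeneous designs in [12, 13].
- Holzmüller [14] proved the lower bound $\sigma^2n/(s+1-n)$ on the expected variance for any feature map that almost surely has full rank.

The idea that noise acts as a ridge penalty goes back to Bishop [15]. Comparisons of random feature predictors and interpolators with kernel ridge regression appear in [5, 16, 17].

To our knowledge, none of these works identifies the risk for an arbitrary input distribution when the feature noise is heavy-tailed or depends on the signal. We make the following contributions.

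- Theorem 1 gives finite sample bounds and the exact first-order risk for such noise. For i.i.d. noise it needs only finite variance, and it holds for all $s\ge(1+\delta)n$.
- Proposition 1 bounds the smallest eigenvalue of the noisy Gram matrix from below. This replaces the spectral condition of [1].
- Theorem 2 gives upper bounds for every noise level and every trace class kernel.
- Proposition 2 and Corollaries 1 and 2 describe the second descent. They give necessary and sufficient widths for consistency and for the minimax rate.

Theorem 1 also shows that the variance bound $s/n^2$ of [1] cannot hold as stated, so we correct that bound as well as weaken its hypotheses.

## 2 Definitions and Notations

### 2.1 Kernel Ridge Regression

Let $(x_i,y_i)_{i=0}^n$ be i.i.d. with $x_i\sim\rho$. Index $0$ is the test point. Write $X=(x_1,\dots,x_n)$, $X_+=(x_0,X)$ and $Y=(y_1,\dots,y_n)^T$. Let $f_*(x)=\mathbb E[y\mid x]$. Norms of functions are $L^2(\rho)$ norms unless marked otherwise.

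Let $K$ be a kernel with RKHS $\mathcal H$, whose integral operator has eigenvalues $\lambda_i$. The effective dimension and the approximation error are
$$\mathcal N(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda},\qquad \mathcal A(\lambda)=\inf_{h\in\mathcal H}\big\{\|f_*-h\|^2+\lambda\|h\|_{\mathcal H}^2\big\}.$$

**Definition 1.** Let $\mathbf K$ be the Gram matrix of $X$ and $k=(K(x_i,x_0))_{i=1}^n$. Given $\sigma_0>0$ and a positive function $\tau$, put $T=\mathrm{diag}(\tau(x_i))_{i=1}^n$. The risk of kernel ridge regression (KRR) with penalty $\sigma_0^2T$ is
$$R_K=\mathbb E\big(k^T(\mathbf K+\sigma_0^2T)^{-1}Y-f_*(x_0)\big)^2 .$$

For $\tau\equiv1$ this is ordinary KRR with parameter $\lambda=\sigma_0^2/n$. We always evaluate $\mathcal N$ and $\mathcal A$ at this $\lambda$.

### 2.2 Random Features and Their Noise

Let $W=(w_1,\dots,w_s)$ be i.i.d. from $\pi$ and independent of the data. Set $K(x,x')=\mathbb E_w[z(x,w)z(x',w)]$.

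A *noise mechanism* assigns a law on $\mathbb R$ to each pair $(x,w)$. Given the data and $W$, draw the $u_{ij}$ independently from the laws assigned to $(x_i,w_j)$. Define vectors in $\mathbb R^s$ by
$$\mathbf z_i=s^{-1/2}(z(x_i,w_j))_j,\qquad \xi_i=\sigma_0s^{-1/2}(u_{ij})_j,\qquad a_i=\mathbf z_i+\xi_i .$$
Let $Z$, $\Xi$ and $A=Z+\Xi$ be the $n\times s$ matrices with these rows for $i\ge1$. Put $S=AA^T$ and $\gamma=n/s$. The variance profile of the mechanism and its two marginals are
$$v(x,w)=\mathbb E[u^2\mid x,w],\qquad \tau(x)=\mathbb E_wv(x,w),\qquad \kappa(w)=\mathbb E_xv(x,w).$$
We use this $\tau$ in Definition 1.

**Definition 2.** The minimum norm least squares (MNLS) estimator is $\tilde\beta=A^\dagger Y$. Its prediction is $\hat y=a_0^T\tilde\beta$, and its excess risk is
$$R=\mathbb E[(\hat y-f_*(x_0))^2\mid X,W,\Xi].$$
We write $R^{\rm clean}$ for the risk of $\mathbf z_0^T\tilde\beta$, the prediction made with the noise switched off.

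### 2.3 Bias-Variance Decomposition

**Lemma 1.** Suppose that $\mathrm{Var}(y\mid x)=\sigma^2$ and $\mathbb E[u\mid x,w]=0$. Let $\beta_f=A^\dagger f_*(X)$, and let $\mathbb E_0$ average over $x_0$ and $\xi_0$. Then $R=B+V_z+V_\xi$ and $R^{\rm clean}\le B+V_z$, where
$$B=\mathbb E_0(f_*(x_0)-a_0^T\beta_f)^2,\qquad V_z=\sigma^2\mathbb E_0\|A^{\dagger T}\mathbf z_0\|^2,\qquad V_\xi=\frac{\sigma^2}s\sum_j\kappa(w_j)\big[(A^TA)^\dagger\big]_{jj}.$$

*Proof.* Expand the square. The label noise and $\xi_0$ are conditionally centered with uncorrelated coordinates, so the cross terms vanish. ∎

## 3 Benign Overfitting under General Feature Noise

Fix $b\ge1$, numbers $0<\gamma_0<\theta\le1$, and a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$. The positive constants $C$ and $\mu$ depend only on these, and $C$ may change from line to line.

- **A.1 (Kernel).** $K$ is finite and $\mathbb EK(x,x)<\infty$.
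- **A.2 (Labels).** $f_*\in L^2(\rho)$ and $\mathrm{Var}(y\mid x)=\sigma^2$.
- **A.3 (Feature noise).** For all $x$, $w$ and $t$,
$$\mathbb E[u\mid x,w]=0,\quad v(x,w)\le b,\quad \mathbb E[u^21_{|u|>t}\mid x,w]\le\omega(t),\quad \pi\{w':v(x,w')\ge1\}\ge\theta .$$
- **A.4 (Feature size).** For all $x$ and all $g$ in the linear span of the functions $z(x',\cdot)$,
$$\mathbb E_we^{z(x,w)^2/(b\sigma_0^2)}\le2,\qquad \mathbb E_w[z(x,w)^2g(w)^2]\le b\sigma_0^2\,\mathbb E_wg(w)^2 .$$

A.3 asks that, at every input, a fraction $\theta$ of the neurons be noisy. It holds with $\theta=1$ for i.i.d. noise of any law with mean $0$ and variance $1$. For a suitable $\sigma_0$, it also holds in two other cases:

- with $\theta=1$, for neurons that output $\pm1$ with a mean bounded away from $\pm1$;
- with any $\theta<1$, for dropout at a fixed rate on random Fourier features.

A.4 holds for bounded features if $b\sigma_0^2\ge2\sup z^2$. It holds for the Gaussian process features of [1] if $b\sigma_0^2\ge3\sup K(x,x)$. Neither assumption involves the eigenfunctions of $K$.

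To describe the cost of interpolation, consider the equations
$$q(x)=\mathbb E_w[v(x,w)p(w)],\qquad \frac1{p(w)}=1+\gamma\,\mathbb E_x\frac{v(x,w)}{q(x)}.\tag{1}$$
These are Girko's equations for a matrix with a variance profile (see [18]), taken at spectral parameter zero. By Lemma 6 in Appendix A, they have a unique solution with $q$ bounded away from $0$ and $\infty$. Define
$$\mathcal M\varphi(x)=\gamma\,\mathbb E_w\Big[v(x,w)p(w)^2\,\mathbb E_{x'}\frac{v(x',w)\varphi(x')}{q(x')^2}\Big],\qquad \mathcal T(\gamma)=\sum_{l\ge1}\mathbb E_x[\mathcal M^l1].$$
For i.i.d. noise, $\mathcal T(\gamma)=n/(s-n)$.

**Theorem 1.** Assume A.1–A.4 and $n\le\gamma_0s$. The event $G=\{S\succeq\mu\sigma_0^2I\}$, on which $A\tilde\beta=Y$, has probability at least $1-Ce^{-s/C}$.

**(a)** We have
$$\mathbb E[B1_G]\le C\mathcal A,\qquad \mathbb E[V_z1_G]\le C\sigma^2\frac{\mathcal N}n,\qquad V_\xi1_G\le C\sigma^2\frac ns .$$

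**(b)** Let $n\to\infty$, and allow everything except $b,\theta,\gamma_0,\omega$ to vary with $n$. If $\sigma>0$, $\mathcal N/n\to0$ and $\mathcal A/\sigma^2\to0$, then
$$\mathbb E[R1_G]=(1+o(1))\big(R_K+\sigma^2\,\mathcal T(n/s)\big).\tag{2}$$
Moreover, $R/\sigma^2-\mathcal T(n/s)\to0$ in probability.

The error in (2) is relative, so the formula remains informative when the risk tends to zero. There is no upper restriction on $s$. Finite variance cannot be dispensed with, since otherwise the noisy prediction has infinite risk.

For a fixed model with $f_*\in\mathcal H$, we have $\mathcal A=O(1/n)$. Part (a) then gives the following bounds on $\mathbb E[R1_G]$.

- **Case 1, finite rank:** $O(1/n+n/s)$.
- **Case 2, exponential eigenvalue decay:** $O(\log n/n+n/s)$.
- **Case 3, $\lambda_i=O(i^{-\nu})$ with $\nu>1$:** $O(n^{1/\nu-1}+n/s)$.

In particular, the noise does not have to decay for the bias to vanish. In [1] the mean label is instead $a_i^T\beta_*$. For that convention our proof gives $\mathbb E[B1_G]\le C\sigma_0^2\|\beta_*\|^2/n$ (Remark 1). The variance is the same under both conventions.

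Now take $f_*=0$, $\sigma_0=1$ and $s=2n$ in the Gaussian model of [1], with a bounded kernel. By (b), the variance tends to $\sigma^2$, whereas the bound of [1] is $O(1/n)$. Using one draw of the test noise in place of the average does not remove this conflict, by the Paley–Zygmund inequality. The lower bound of [14] already points to it.

### Motivation

Since $\mathbb E[S\mid X]=\mathbf K+\sigma_0^2T$, one expects the MNLS estimator to behave like KRR. With two moments, however, $\|\Xi\|/\sigma_0$ can diverge, and $S$ need not be close to its mean in operator norm. A one-sided estimate survives.

**Proposition 1.** Assume A.1 and A.3. Suppose either that $s\ge Cn$, or that A.4 holds and $n\le\gamma_0s$. Then, for every $X$,
$$\mathbb P(S\succeq\mu\sigma_0^2I\mid X)\ge1-Ce^{-s/C}.$$

For i.i.d. noise this follows from Tikhomirov's theorem [19]; see [20] for other inhomogeneous matrices. The range $\gamma_0<\theta$ is optimal. If $K$ has finite rank and only a fraction $\theta$ of the neurons carries noise, then $A$ has rank about $\theta s$, and interpolation fails for larger $n$.

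*Sketch of the proof of Theorem 1.* A leave-one-out identity expresses the test error through one coordinate of a dual vector, and Proposition 1 controls the norm of that vector. When $n/s\to0$, we compare the dual vector with that of KRR. The large noise entries enter this comparison only through $S^{-1}A$, which is bounded on $G$ however large they are. When $n/s$ stays positive, $V_\xi$ dominates, and we compute it from (1).

### 3.1 Benign Overfitting with Vanishing Noise

A.4 requires $\sigma_0$ to be at least comparable to the size of the features. We now drop it, so as to include $\sigma_0^2=s^{-\alpha}$ and all trace class kernels. Define the leverage of the test point and a finite-width approximation error by
$$\ell=\mathbf z_0^T(A^TA+\sigma_0^2I)^{-1}\mathbf z_0,\qquad \mathcal A_s=\mathbb E_W\inf_{\beta}\big\{\mathbb E_{x_0}(f_*(x_0)-\mathbf z_0^T\beta)^2+\lambda\|\beta\|^2\big\}.$$
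Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$.

**Theorem 2.** Assume A.1–A.3 and $s\ge Cn$. For every $\sigma_0>0$, we have $\mathbb P(\ell>1)\le C\mathcal N/n$ and
$$\mathbb E\Big[\frac{(\hat y-f_*(x_0))^2}{(1+\ell)^2}1_G\Big]\le C\Big(\mathcal A_s+\sigma^2\frac{\mathcal N}n+\sigma^2\frac ns+\|f_*\|^2e^{-s/C}\Big).$$
If $|f_*|\le M$, then
$$\mathbb E([\hat y]_M-f_*(x_0))^2\le C\Big(\mathcal A_s+(\sigma^2+M^2)\Big(\frac{\mathcal N}n+\frac ns\Big)\Big).$$

Let $f_*$ lie in the $L^2$ closure of $\mathcal H$. Then $\mathcal A_s\to0$ as $s\to\infty$ and $\lambda\to0$. Indeed, the functions $h=\mathbb E_w[g(w)z(\cdot,w)]$ with $g$ bounded are dense in $\mathcal H$, and $\beta_j=g(w_j)/\sqrt s$ gives
$$\mathcal A_s\le\|f_*-h\|^2+\|g\|_\infty^2\big(\mathbb EK(x,x)/s+\lambda\big).$$
Hence, if $\lambda_i=O(i^{-\nu})$ and $\sigma_0^2=s^{-\alpha}$, then $\hat y-f_*(x_0)\to0$ in probability whenever $s/n\to\infty$ and $s^\alpha=o(n^{\nu-1})$.

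For small $\sigma_0$, some weighting or clipping is needed even for KRR. Let $K(x,x')=\varphi(x)\varphi(x')$, where $\varphi=1$ with probability $1/n$ and $\varphi=\sigma_0/\sqrt n$ otherwise. Take $\tau\equiv1$ and $n\ge2$. The sample misses the rare value with probability at least $1/4$. So $R_K\ge\sigma^2/(16n\sigma_0^2)$, although $\mathcal N\le1$.

### 3.2 The Second Descent

**Proposition 2.** Assume A.3 and $\gamma\le\gamma_0$. Then
$$\mathcal T(\gamma)\ge\frac\gamma{1-\gamma},\qquad |\mathcal T(\gamma)-\chi\gamma|\le C\gamma^2,\qquad\text{where }\ \chi=\mathbb E\frac{\kappa(w)v(x,w)}{\tau(x)^2}\ge1 .$$
The first inequality is an equality if $\tau$ and $\kappa$ are almost surely constant. When $v>0$, this is the only case of equality.

Mechanisms with constant marginals therefore attain the lower bound of [14] asymptotically, whatever the shape of the noise. Other mechanisms can cost more. For dropout on the features $\sqrt2\cos(w^Tx+\phi)$ with a uniform phase $\phi$, the profile is proportional to $1+\cos(2w^Tx+2\phi)$. This gives $\chi=1+\frac12\mathbb EK(2x,2x')$, with $x$ and $x'$ independent.

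**Corollary 1.** Fix a model satisfying A.1–A.4, with $\sigma>0$ and $f_*$ in the $L^2$ closure of $\mathcal H$. Let $n\to\infty$ with $n\le\gamma_0s$. Then $R\to0$ in probability if and only if $s/n\to\infty$. In either case, $R^{\rm clean}\to0$ in probability.

For $s/n\to\infty$, the risk in (2) is asymptotic to $R_K+\sigma^2\chi n/s$. At a fixed noise level there is thus no new ascent at $s\asymp n^2$.

**Corollary 2.** Fix the data distribution, the features and the law of $u$, satisfying A.1–A.4 with $\sigma_0=1$. Suppose that $\sigma>0$, $f_*\in\mathcal H$ and $\lambda_i=O(i^{-\nu})$ with $\nu>1$. Take $\sigma_0^2=n^{1/(\nu+1)}$ and $n\le\gamma_0s$. Then:

- $\mathbb E[R1_G]=O(n^{-\nu/(\nu+1)})$ if and only if $s=\Omega(n^{(2\nu+1)/(\nu+1)})$;
- $\mathbb E[R^{\rm clean}1_G]=O(n^{-\nu/(\nu+1)})$ with no further condition on $s$.

This is the minimax rate for this class of problems [21].

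## 4 Proofs

Dividing all features by $\sigma_0$ leaves the predictions, $\ell$, $\mathcal N$, $\mathcal A$ and $\mathcal A_s$ unchanged. We therefore set $\sigma_0=1$ and $\lambda=1/n$. Put
$$\bar S=\mathbb E[S\mid X]=\mathbf K+T.$$
A.3 gives $\theta I\preceq T\preceq bI$, and A.4 gives $K(x,x)\le b$.

A subscript $+$ denotes the object built from all $n+1$ rows. Let $S_-$ be $S$ with the contribution of the first column of $A$ removed, and let $G_\pm=\{S_\pm\succ eq\mu I\}$, that is, the event that all eigenvalues of $S_\pm$ are at least $\mu$. Proposition 1 is trivial for bounded $s$. For large $s$, one row or column changes $n/s$ only slightly. After adjusting $\mu$ and $C$, the proposition therefore also applies to $G_+$ and $G_-$.

### 4.1 Proof of Proposition 1

We combine the small-ball method [22] with the negative second moment identity [23]. Besides symmetrization, contraction and the bounded differences inequality, we use two standard facts [24, 25].

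- *Dudley's bound.* Clip at level $M$ the functions in a linear space of dimension $d$. The Rademacher average of the resulting class over $m$ points is at most $CM\sqrt{(d+1)/m}$.
- *Talagrand's inequality.* A convex $M$-Lipschitz function of independent signs differs from its median by more than $t$ with probability at most $4e^{-t^2/(16M^2)}$. If the function is nonnegative, its median is thus within $CM$ of its root mean square.

Fix $X$, and let $\zeta=(z(x_i,w)+u_i)_{i\le n}$ be a column of $\sqrt sA$. The columns are i.i.d. with $\mathbb E\zeta\zeta^T=\bar S$. Put $\phi(t)=\min(|t|,1)$.

**Lemma 2.** Let $\Gamma$ be a fixed positive definite matrix and $\Lambda=\Gamma^{1/2}\bar S\Gamma^{1/2}$. Put $d=\sum_i\min(\Lambda_i,1)$, where the $\Lambda_i$ are the eigenvalues of $\Lambda$. If $m\ge C(d+1)$, then with probability at least $1-e^{-m/C}$, independent columns $\zeta_1,\dots,\zeta_m$ satisfy
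$$\frac1m\sum_j(c^T\zeta_j)^2\ge\frac1C\qquad\text{for all unit }c\text{ with }c^T\Gamma^{-1}c\le2 .$$

*Proof.* We first bound $\mathbb E\phi(c^T\zeta)$ from below. Choose $t_0$ with $\omega(t_0)\le1/2$. By A.3, $\mathbb E|u_i|\ge\theta/(2t_0)$. Let $u^*$ be an independent copy of $u$ given $w$, and put $\tilde u=u-u^*$. The law of $\tilde u$ is invariant under sign changes. For unit $c$, the Khintchine and Jensen inequalities give
$$\sqrt2\,\mathbb E|c^T\tilde u|\ge\mathbb E\Big(\sum_ic_i^2\tilde u_i^2\Big)^{1/2}\ge\sum_ic_i^2\,\mathbb E|\tilde u_i|\ge\frac\theta{2t_0}.$$
Also $\mathbb E(c^T\tilde u)^2\le2b$. By the Paley–Zygmund inequality, $\mathbb E\phi(c^T\tilde u)\ge2\eta_0$ for a constant $\eta_0>0$. Since $\phi$ is even and subadditive, $\mathbb E\phi(c^T\zeta)\ge\eta_0$.

Next we make this uniform in $c$. Let $\Pi$ project onto the eigenvectors of $\Lambda$ with eigenvalue above $1$. Write $c^T\zeta=\varphi_1+\varphi_2$, where
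$$\varphi_1=(\Gamma^{-1/2}c)^T\Pi\,\Gamma^{1/2}\zeta .$$
The functions $\varphi_1$ lie in a space of dimension at most $d$. The functions $\varphi_2$ satisfy $\mathbb E\varphi_2^2\le2$, and their Rademacher average is at most $\sqrt{2d/m}$. With $M=12/\eta_0$, set
$$\psi_c=\phi([\varphi_1]_{M+1}+[\varphi_2]_M)-\phi(\varphi_2/M).$$
Treating $|\varphi_2|<M$ and $|\varphi_2|\ge M$ separately shows that
$$\phi(c^T\zeta)-2\phi(\varphi_2/M)\le\psi_c\le\phi(c^T\zeta).$$
Hence $\mathbb E\psi_c\ge3\eta_0/4$. Symmetrization, contraction and Dudley's bound give
$$\mathbb E\sup_c\Big|\frac1m\sum_j\psi_c(\zeta_j)-\mathbb E\psi_c\Big|\le C\sqrt{\frac{d+1}m}\le\frac{\eta_0}4 .$$
Since $|\psi_c|\le1$, the bounded differences inequality yields $\frac1m\sum_j\phi(c^T\zeta_j)\ge\eta_0/4$ for all these $c$, with the stated probability. Cauchy–Schwarz concludes. ∎

If $s\ge Cn$, Proposition 1 follows by taking $\Gamma=I$ and $m=s$.

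Now assume A.4 and $n\le\gamma_0s$. Choose $\delta>0$ with $(1-\delta)\theta\ge\gamma_0+2\delta$. Let $S_1$ be the contribution to $S$ of the first $s_1=\lceil(1-\delta)s\rceil$ columns. In the next two steps, "likely" means with probability at least $1-Ce^{-s/C}$.

**Step 1: $S_1$ has few small eigenvalues.** Restrict all rows to the first $s_1$ columns and fix a row $i$. By Hoeffding's inequality, the set $J=\{j\le s_1:v(x_i,w_j)\ge1\}$ likely has at least $n+\delta s$ elements.

Condition on such a $W$ and on the other rows. Let $P$ project onto the orthogonal complement of those rows. Then
$$\sum_{j\in J}P_{jj}\ge|J|-n\ge\delta s.$$
Let $\tilde u\in\mathbb R^{s_1}$ be the difference of two independent copies of $(u_{ij})_j$. Choose $M$ with $8\omega(M/2)\le1$. For $j\in J$,
$$\mathbb E[\tilde u_j^21_{|\tilde u_j|\le M}]\ge2-8\omega(M/2)\ge1.$$
By Hoeffding's inequality, it is likely that
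$$\sum_jP_{jj}\tilde u_j^21_{|\tilde u_j|\le M}\ge\delta s/2 .$$

Condition further on all $|\tilde u_j|$, and on the signs of the coordinates exceeding $M$ in absolute value. Then $\|P\tilde u\|$ is a convex $M$-Lipschitz function of the remaining signs, with mean square at least $\delta s/2$. By Talagrand's inequality, $\|P\tilde u\|>\sqrt{\delta s}/2$ is likely. Conditionally on $W$ and the other rows,
$$\mathbb P\big(\|Pa_i\|\le\sqrt\delta/4\big)^2\le\mathbb P\big(\|P\tilde u\|\le\sqrt{\delta s}/2\big).$$
So $\|Pa_i\|^2>\delta/16$ is likely. We have $(S_1^{-1})_{ii}=\|Pa_i\|^{-2}$, and a union bound over $i$ shows that $\mathrm{tr}\,S_1^{-1}\le16n/\delta$ is likely.

**Step 2: the remaining columns lift these eigenvalues.** Condition on such an $S_1$, and put $\Gamma=t(S_1+tI)^{-1}$. Then $\mathrm{tr}\,\Gamma\le16tn/\delta$.

Since $\mathrm{tr}\,\bar S\le2bn$, at most $2bn\sqrt t$ eigenvalues of $\bar S$ exceed $t^{-1/2}$. By Weyl's inequalities,
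$$d\le2bn\sqrt t+t^{-1/2}\,\mathrm{tr}\,\Gamma\le Cn\sqrt t .$$
For a small constant $t$ and large $s$, Lemma 2 therefore applies to the last $s-s_1$ columns.

A unit vector $c$ satisfies either $c^TS_1c>t$ or $c^T\Gamma^{-1}c\le2$. In both cases $c^TSc\ge1/C$. ∎

### 4.2 Proofs of Theorem 1(a) and Theorem 2

Our use of exchangeability follows the leave-one-out analyses of ridge regression in [26, 27].

#### Upper Bound on Variance

Let $\bar\ell=K(x_0,x_0)-k^T(\mathbf K+I)^{-1}k$.

**Lemma 3.** We have
$$\mathbb E\,\mathrm{tr}\,\mathbf K(\mathbf K+I)^{-1}\le\mathcal N,\qquad \mathbb E\frac{\bar\ell}{1+\bar\ell}\le\frac{\mathcal N}n,\qquad \mathbb E[\ell\mid X_+]\le2b\,\bar\ell .$$

*Proof.* The matrix $\mathbf K$ has the same nonzero eigenvalues as the operator $\sum_iK(x_i,\cdot)\otimes K(x_i,\cdot)$ on $\mathcal H$. The first bound is Jensen's inequality for this operator.

For the second, note that $\bar\ell/(1+\bar\ell)=[\mathbf K_+(\mathbf K_++I)^{-1}]_{00}$. By exchangeability and Jensen's inequality, its mean is at most $\sum_i\lambda_i/((n+1)\lambda_i+1)\le\mathcal N/n$.

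For the third, write $\ell=\min_c\{\|\mathbf z_0-A^Tc\|^2+\|c\|^2\}$. Its conditional mean is at most
$$\min_c\big\{K(x_0,x_0)-2c^Tk+c^T\mathbf Kc+(b+1)\|c\|^2\big\}\le(b+1)\bar\ell .\qquad∎$$

On $G$ we have $(A^TA)^\dagger\preceq C(A^TA+I)^{-1}$ and $\mathrm{tr}\,S^{-1}\le n/\mu$. Therefore
$$\|A^{\dagger T}\mathbf z_0\|^2\le C\ell,\qquad V_\xi\le C\sigma^2\gamma.\tag{3}$$
Lemma 3 and Jensen's inequality give $\mathbb E[\ell/(1+\ell)]\le C\mathcal N/n$. This bounds $\mathbb P(\ell>1)$ and the variance terms in Theorem 2.

Under A.4 we have $\bar\ell\le b$, so
$$\mathbb E\ell+\mathbb E\bar\ell\le C\mathcal N/n.\tag{4}$$
Together with (3), this proves the variance bounds in Theorem 1(a).

#### Upper Bound on Bias

Let $\mathbf f=f_*(X_+)\in\mathbb R^{n+1}$.

**Lemma 4.** Both $\mathbb E[\|\beta_f\|^21_G]$ and $\mathbb E[\mathbf f^TS_+^{-1}\mathbf f\,1_{G_+}]$ are at most $Cn\mathcal A_s$. Also $\mathbb E[\mathbf f^T\bar S_+^{-1}\mathbf f]\le Cn\mathcal A$. Under A.4, $\mathcal A_s\le C\mathcal A$ and $\|f_*\|^2\le Cn\mathcal A$.

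*Proof.* On $G_+$,
$$\mathbf f^TS_+^{-1}\mathbf f\le C\,\mathbf f^T(S_++I)^{-1}\mathbf f=C\min_\beta\{\|\mathbf f-A_+\beta\|^2+\|\beta\|^2\}.$$
Take the expectation given $W$, using $\mathbb E[(\xi_i^T\beta)^2\mid W]\le b\|\beta\|^2/s$. The same argument applies to $\|\beta_f\|^2=f_*(X)^TS^{-1}f_*(X)$.

The bound for $\bar S_+$ follows from
$$\mathbf f^T\bar S_+^{-1}\mathbf f=\min_{h\in\mathcal H}\Big\{\sum_{i=0}^n\frac{(f_*(x_i)-h(x_i))^2}{\tau(x_i)}+\|h\|_{\mathcal H}^2\Big\}.$$

Under A.4, take $g$ in the span and $h=\mathbb E_w[g(w)z(\cdot,w)]$. These $h$ are dense in $\mathcal H$, and $\mathbb Eg^2=\|h\|_{\mathcal H}^2$. The choice $\beta_j=g(w_j)/\sqrt s$ gives
$$\mathcal A_s\le\|f_*-h\|^2+(b/s+1/n)\|h\|_{\mathcal H}^2.$$
Finally, $\|h\|^2\le b\|h\|_{\mathcal H}^2$ gives the bound on $\|f_*\|^2$. ∎

Let $e=f_*(x_0)-a_0^T\beta_f$ and $P=I-A^\dagger A$. On $G_+$, block inversion gives
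$$e=Dr_0,\qquad\text{where }\ r=S_+^{-1}\mathbf f,\quad D=1/(S_+^{-1})_{00}=a_0^TPa_0.\tag{5}$$
By exchangeability and Lemma 4,
$$\mathbb E[r_0^21_{G_+}]=\frac{\mathbb E[\|r\|^21_{G_+}]}{n+1}\le C\mathcal A_s.\tag{6}$$
Let $F=G_+\cap\{\|\xi_0\|^2\le4b\}$. Since $P\preceq(A^TA+I)^{-1}$, we have $D\le2\ell+8b$ on $F$.

It remains to remove the restriction to $F$. Let $\mathcal F=\sigma(X_+,W,\Xi)$ and
$$H=\{\mathbb P(G_+\mid\mathcal F)\ge3/4\}.$$
When proving Theorem 1, intersect $H$ with $\{\|\mathbf z_0\|^2\le b\}$. By A.4, the latter event fails with conditional probability at most $(2/e)^s$. In both cases, Markov's inequality gives $\mathbb P(H^c\mid X_+)\le Ce^{-s/C}$, and $\mathbb P(F\mid\mathcal F)\ge1/2$ on $H$.

Write $e=e_z-\xi_0^T\beta_f$, where $e_z$ is $\mathcal F$-measurable. The second term is conditionally centered, with variance at most $b\|\beta_f\|^2/s$. Let $t$ be any function of $X_+$. On $H$,
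$$\tfrac12(e_z-t)^2\le\mathbb E[(e_z-t)^21_F\mid\mathcal F]\le2\,\mathbb E[(e-t)^21_F\mid\mathcal F]+2b\|\beta_f\|^2/s .$$
On $G$, (3) gives $e_z^2\le C(1+\ell)\|\mathbf f\|^2$. Hence, on $G$,
$$\mathbb E[(e-t)^2\mid\mathcal F]\le4\,\mathbb E[(e-t)^21_{F\cap H}\mid\mathcal F]+\frac{5b}s\|\beta_f\|^2+C1_{H^c}\big(t^2+(1+\ell)\|\mathbf f\|^2\big).\tag{7}$$

For Theorem 2, take $t=0$ and divide by $(1+\ell)^2$. By (5), (6) and Lemma 4, the expectation is at most $C\mathcal A_s+C\|f_*\|^2e^{-s/C}$. With the variance terms, this proves the weighted bound. The clipped bound follows because the clipped squared error is at most $4M^2$ on $G^c\cup\{\ell>1\}$.

Under A.4, we have $\ell\le\|\mathbf z_0\|^2\le b$ on $H$, so $D\le C$ on $F\cap H$. Cauchy–Schwarz gives $\mathbb E[(1+\ell)1_{H^c}\mid X_+]\le Ce^{-s/C}$. By Lemma 4, (7) becomes
$$\mathbb E[(e-t)^21_G]\le4\,\mathbb E[(e-t)^21_{F\cap H}]+C\gamma(\mathcal A+\mathbb Et^2).\tag{8}$$
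Taking $t=0$ and using (5) and (6) completes the proof of Theorem 1(a). ∎

**Remark 1.** If the mean label is $a_i^T\beta_*$ for a fixed $\beta_*$, then $\mathbf f=A_+\beta_*$ and $e=a_0^TP\beta_*$. Here $\mathbf f^TS_+^{-1}\mathbf f\le\|\beta_*\|^2$ and $e_z^2\le\ell\|\beta_*\|^2$. The same argument, with $-P\beta_*$ in place of $\beta_f$, gives $\mathbb E[B1_G]\le C\|\beta_*\|^2/n$ when $\sigma_0=1$.

### 4.3 Proof of Theorem 1(b)

Let $\bar c=\bar S^{-1}k$ and $\bar e=f_*(x_0)-\bar c^Tf_*(X)$. Then $R_K=B_K+V_K$, where $B_K=\mathbb E\bar e^2$ and $V_K=\sigma^2\mathbb E\|\bar c\|^2$. As in (5),
$$\bar e=\bar D\bar r_0,\qquad \bar r=\bar S_+^{-1}\mathbf f,\qquad \bar D=1/(\bar S_+^{-1})_{00}\in[\theta,2b].$$
Put $\bar g=z(x_0,\cdot)-\sum_i\bar c_iz(x_i,\cdot)$. Among all coefficient vectors, $\bar c$ minimizes the left side of the following inequality, and $T\preceq bI$, so
$$\mathbb E_w\bar g^2+\bar c^TT\bar c\le b\,\bar\ell.\tag{9}$$
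Exchangeability, Lemma 4, (4) and (9) give
$$R_K\le C(\mathcal A+\sigma^2\mathcal N/n).\tag{10}$$

For $t\ge1$, split $u=u'+u''$, where
$$u'=u1_{|u|\le t}-\mathbb E[u1_{|u|\le t}\mid x,w].$$
Given $(x,w)$, both parts are centered. Moreover $|u'|\le2t$ and $\mathbb Eu'^2\le b$, while $\mathbb Eu''^2$ and $|\mathbb Euu''|$ are at most $\min(b,\omega(t))$.

By passing to subsequences, it suffices to treat the cases $\gamma\to0$ and $\inf\gamma>0$.

#### 4.3.1 The Case $\gamma\to0$

Put $\varepsilon=\inf_{t\ge1}\{\omega(t)+t^2\gamma\}$. Then $\gamma\le\varepsilon$ and $\varepsilon\to0$.

**Lemma 5.** Fix the inputs. Let $c\in\mathbb R^n$, let $g$ be in the span in A.4, and put $\beta=s^{-1/2}(g(w_j))_j+\Xi^Tc$. Then
$$\mathbb E\big[\|S^{-1}(A\beta-\mathbb E[A\beta])\|^21_G\big]\le C(\varepsilon\|c\|^2+\gamma\,\mathbb Eg^2).$$
In particular, for every deterministic $\mathbf y\in\mathbb R^n$,
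$$\mathbb E\big[\|S^{-1}\mathbf y-\bar S^{-1}\mathbf y\|^21_G\big]\le C\big(\varepsilon\|\bar S^{-1}\mathbf y\|^2+\gamma\,\mathbf y^T\bar S^{-1}\mathbf y\big)\le C\varepsilon\|\mathbf y\|^2.\tag{11}$$

*Proof.* Write $\beta=\beta'+\beta''$, where $\beta''_j=s^{-1/2}\sum_ic_iu''_{ij}$. On $G$ we have $\|S^{-1}A\|^2\le1/\mu$. Also
$$\mathbb E\|\beta''\|^2\le\omega(t)\|c\|^2,\qquad \|\mathbb E[A\beta'']\|^2\le b\,\omega(t)\|c\|^2.$$
So $\beta''$ contributes at most $C\omega(t)\|c\|^2$.

The vector $A\beta'$ is an average of $s$ i.i.d. vectors. Thus
$$\mathbb E\|A\beta'-\mathbb E[A\beta']\|^2\le\frac4s\sum_{i=1}^n\mathbb E\Big[\big(z(x_i,w)^2+u_i^2\big)\big(g^2+(c^Tu')^2\big)\Big].$$
By A.3, A.4 and conditional independence, the four products in the $i$-th term have expectations at most
$$b\,\mathbb Eg^2,\qquad b^2\|c\|^2,\qquad b\,\mathbb Eg^2,\qquad b^2\|c\|^2+4bt^2c_i^2.$$
The total is at most $C\gamma(\mathbb Eg^2+t^2\|c\|^2)$. Use $\|S^{-1}\|\le1/\mu$ and optimize over $t$.

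For (11), take $c=\bar S^{-1}\mathbf y$ and $g=\sum_ic_iz(x_i,\cdot)$. Then $A\beta=Sc$, $\mathbb E[A\beta]=\mathbf y$, and $\mathbb Eg^2\le\mathbf y^T\bar S^{-1}\mathbf y$. ∎

**Bias.** On $G_+$,
$$e-\bar e=D(r_0-\bar r_0)+D(1/\bar D-1/D)\,\bar e .$$
Apply (11) to the system with $n+1$ rows. The coordinate vector of index $0$ gives
$$\mathbb E[(1/D-1/\bar D)^21_{G_+}\mid X_+]\le C\varepsilon .$$
The choice $\mathbf y=\mathbf f$, with exchangeability and Lemma 4, gives
$$\mathbb E[(r_0-\bar r_0)^21_{G_+}]\le C(\varepsilon\,\mathbb E\bar r_0^2+\gamma\mathcal A)\le C(\varepsilon B_K+\gamma\mathcal A).$$
Recall that $D\le C$ on $F\cap H$, and note that $\mathbb P(G^c\mid X_+)\le C\varepsilon$. Inequality (8) with $t=\bar e$ now yields
$$\mathbb E(e1_G-\bar e)^2\le C(\varepsilon B_K+\gamma\mathcal A).\tag{12}$$

**Variance from the clean test feature.** Apply Lemma 5 with $c=-\bar c$ and $g=\bar g$. Then $\beta=\mathbf z_0-A^T\bar c$ and $\mathbb E[A\beta]=k-\bar S\bar c=0$. On $G$ we have $S^{-1}A\beta=A^{\dagger T}\mathbf z_0-\bar c$. By (4) and (9),
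$$\sigma^2\,\mathbb E\|1_GA^{\dagger T}\mathbf z_0-\bar c\|^2\le C\big(\varepsilon V_K+\sigma^2\gamma\,\mathcal N/n\big).\tag{13}$$

**Variance from the test noise.** Let $\mathbf y$ be the first column of $A$, and let $\mathbf u=(u_{i1})_{i=1}^n$. By exchangeability of the columns and the definition of $\chi$,
$$\mathbb E[V_\xi1_G]=\sigma^2\,\mathbb E[\kappa(w_1)\|S^{-1}\mathbf y\|^21_G],\qquad \mathbb E[\kappa(w_1)\|s^{-1/2}T^{-1}\mathbf u\|^2]=\chi\gamma .$$
We claim that
$$\mathbb E\|1_GS^{-1}\mathbf y-s^{-1/2}T^{-1}\mathbf u\|^2\le C\gamma(\varepsilon+\mathcal N/n).\tag{14}$$

Given $X$, the event $G_-\subset G$ is independent of $(\mathbf y,\mathbf u)$. Also $\|S^{-1}\mathbf y\|^2\le1/\mu$ on $G$. So $G_-^c$ contributes at most $Ce^{-s/C}\le C\gamma\varepsilon$. On $G_-$ we make three comparisons.

1. The Sherman–Morrison formula gives $S^{-1}\mathbf y=S_-^{-1}\mathbf y/(1+\mathbf y^TS_-^{-1}\mathbf y)$. Hence
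$$\|S^{-1}\mathbf y-S_-^{-1}\mathbf y\|^2\le C\|\mathbf y\|^2\min(1,\|\mathbf y\|^2)\le C(U_1^2+U_2),$$
where
$$U_1=\frac1s\sum_i\big(z(x_i,w_1)^2+u_{i1}^21_{|u_{i1}|\le t}\big),\qquad U_2=\frac1s\sum_iu_{i1}^21_{|u_{i1}|>t}.$$
Since $\mathbb EU_1^2\le C\gamma^2t^2$ and $\mathbb EU_2\le\gamma\omega(t)$, this comparison costs $C\gamma\varepsilon$.

2. Apply (11) to the other $s-1$ columns, conditionally on $X$ and $\mathbf y$. Replacing $S_-^{-1}\mathbf y$ by $\bar S^{-1}\mathbf y$ costs $C\varepsilon\,\mathbb E\|\mathbf y\|^2\le C\gamma\varepsilon$. The normalizing factor $s/(s-1)$ is absorbed in this bound.

3. Expanding the square gives
$$\mathbb E\big[\|\bar S^{-1}\mathbf y-s^{-1/2}T^{-1}\mathbf u\|^2\mid X\big]=\frac{\mathrm{tr}(T^{-1}-\bar S^{-1})}s\le\frac{\mathrm{tr}\,\mathbf K(\mathbf K+I)^{-1}}{\theta^2s}.$$
By Lemma 3, its mean is at most $C\gamma\mathcal N/n$.

This proves (14).

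Put $\mathcal R=B_K+V_K+\sigma^2\chi\gamma$. The right sides of (12) and (13) are $o(\mathcal R)$, and so is $\sigma^2$ times the right side of (14). The triangle inequality in $L^2$ gives $\mathbb E[R1_G]=(1+o(1))\mathcal R$. By Proposition 2, this is (2). Also $\mathcal R/\sigma^2\to0$ by (10), which gives the convergence in probability.

#### 4.3.2 The Case $\inf\gamma>0$

By part (a) and (10), the quantities $\mathbb E[(B+V_z)1_G]$ and $R_K$ are $o(\sigma^2)$. Moreover, $V_\xi/\sigma^2$ is bounded on $G$, and $\gamma\le\mathcal T(\gamma)\le C$. It therefore suffices to prove that $V_\xi/\sigma^2-\mathcal T(\gamma)\to0$ in probability.

For fixed $\eta\in(0,1]$, define
$$P_\eta(A)=(I+A^TA/\eta)^{-1},\qquad \Psi_\eta(A)=\frac1s\sum_j\kappa(w_j)P_\eta(A)_{jj}.$$
We have $P_{2\eta}(A)-P_\eta(A)=\eta A^T(S+\eta I)^{-1}(S+2\eta I)^{-1}A$. On $G$ it follows that
$$\Big|\frac{V_\xi}{\sigma^2}-\frac{\Psi_{2\eta}(A)-\Psi_\eta(A)}\eta\Big|\le C\eta.\tag{15}$$

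**Removing the signal and the large entries.** By the resolvent identity, $P_\eta(A)-P_\eta(A')$ has rank at most $2\,\mathrm{rank}(A-A')$ and Frobenius norm at most $\eta^{-1/2}\|A-A'\|_F$. Thus
$$|\Psi_\eta(A)-\Psi_\eta(A')|\le b\min\Big\{\frac{2\,\mathrm{rank}(A-A')}s,\ \frac{\|A-A'\|_F}{\sqrt{\eta s}}\Big\}.$$
Let $\Pi$ project onto the eigenvectors of $\mathbf K$ with eigenvalue above $1$. By Lemma 3,
$$\mathbb E\big[\mathrm{rank}\,\Pi+\|(I-\Pi)Z\|_F^2\big]\le2\mathcal N=o(s).$$
Let $\Xi'=s^{-1/2}(u'_{ij})$ with $t=s^{1/4}$. Then $\mathbb E\|\Xi-\Xi'\|_F^2\le n\omega(t)=o(s)$. Hence $\Psi_\eta(A)-\Psi_\eta(\Xi')\to0$ in probability.

**The self-consistent equation.** This step is the usual resolvent argument for variance profiles; see [18]. Condition on $X$ and $W$. Write $v_{ij}=v(x_i,w_j)$, $P=P_\eta(\Xi')$ and $Q=(\Xi'\Xi'^T+\eta I)^{-1}$. Schur complements give
$$1/Q_{ii}=\eta+\Xi'_{i\cdot}P^{(i)}\Xi_{i\cdot}'^T,\qquad 1/P_{jj}=1+\Xi_{\cdot j}'^TQ^{(j)}\Xi'_{\cdot j},$$
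where $P^{(i)}$ is computed without row $i$ and $Q^{(j)}$ without column $j$. We use three facts.

- Given $P^{(i)}$ or $Q^{(j)}$, the corresponding quadratic form has variance $O(t^2/(\eta^2s))=o(1)$.
- The variance of $u'_{ij}$ is $v_{ij}+o(1)$, uniformly in $i$ and $j$.
- The differences $P^{(i)}-P$ and $Q^{(j)}-Q$ have rank at most one and norm at most $1/\eta$.

Put $\hat q_i=\eta+\frac1s\sum_jv_{ij}P_{jj}$. It follows that, uniformly in $i$ and $j$,
$$\mathbb E|Q_{ii}-1/\hat q_i|\to0,\qquad \mathbb E\Big|P_{jj}-\Big(1+\frac1s\sum_iv_{ij}Q_{ii}\Big)^{-1}\Big|\to0.$$

Let $\Phi$ and $q_\eta$ be as in Lemma 6. Let $\hat\Phi$ be $\Phi$ with $\rho$ and $\pi$ replaced by the empirical measures of $X$ and $W$. Since $v\le b$, averaging the last display gives
$$\|\hat q-\eta-\hat\Phi(\hat q)\|_\infty\to0\quad\text{in probability}.$$
By Hoeffding's inequality and a union bound over the $O(n)$ rows and columns, the vector $(q_\eta(x_i))_i$ satisfies the same approximate equation. The contraction in Lemma 6(i) then gives $\max_i|\hat q_i-q_\eta(x_i)|\to0$ in probability.

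Hoeffding's inequality also gives $\max_j|\frac1n\sum_iv_{ij}-\kappa(w_j)|\to0$ in probability. By Lemma 6(ii),
$$\Psi_\eta(\Xi')=\frac1n\sum_i\hat q_i-\eta+o_P(1)=\mathbb E_xq+\eta\,\mathcal T(\gamma)+O(\eta^2)+o_P(1).$$
Substitute this into (15), let $n\to\infty$, and then let $\eta\to0$. ∎

## 5 Discussion

Independent feature noise affects the MNLS estimator through its variance profile. The marginal $\tau$ sets the implicit ridge penalty, and equations (1) set the cost of interpolating. No higher moment enters the first-order risk. This gives a precise form to the suggestion in [1] that the shape of the noise is unimportant.

Three questions remain open here.

- For vanishing noise levels we obtain the upper bounds of Theorem 2, but not the exact formula.
- Our constants deteriorate as $n/s$ approaches $\theta$, so we do not describe the interpolation peak itself.
- We assume conditional independence across neurons. This excludes a single perturbation of the input that is shared by all of them.

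## Appendix A: The Fixed Point and Proof of Proposition 2

For a positive function $q$, put
$$h_q(w)=\gamma\,\mathbb E_x\frac{v(x,w)}{q(x)},\qquad p_q=\frac1{1+h_q},\qquad \Phi(q)(x)=\mathbb E_w[v(x,w)p_q(w)].$$

**Lemma 6.**

(i) Let $0\le v\le b$ and $\gamma\le1$, with arbitrary probability measures in place of $\rho$ and $\pi$. Let $\eta,\delta>0$. On functions $q\ge\delta$, the map $q\mapsto\eta+\Phi(q)$ contracts the distance $\|\log(q/q')\|_\infty$ by the factor $b/(b+\delta)$. The same holds for $\eta=0$ if $\tau>0$.

(ii) Assume A.3 and $\gamma\le\gamma_0$. For $\eta\in[0,1]$, the equation $q_\eta=\eta+\Phi(q_\eta)$ has a unique solution bounded away from $0$ and $\infty$. It satisfies $\theta-\gamma\le q_\eta-\eta\le b$. With $q=q_0$,
$$\Big\|q_\eta-q-\eta\sum_{l\ge0}\mathcal M^l1\Big\|_\infty\le C\eta^2 .$$

*Proof.* (i) Taking reciprocals, averaging with nonnegative weights and adding $\eta$ do not increase logarithmic distances. Also $h_q\le b/\delta$, and on this range the derivative of $\log(1+h)$ with respect to $\log h$ is at most $b/(b+\delta)$.

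(ii) For $\eta>0$, Banach's theorem gives a fixed point with values in $[\eta,\eta+b]$. It satisfies
$$\mathbb E_w(1-p_{q_\eta})=\gamma\,\mathbb E_x[\Phi(q_\eta)/q_\eta]\le\gamma.\tag{16}$$
Therefore
$$\Phi(q_\eta)(x)\ge\mathbb E_w[p_{q_\eta}1_{v(x,w)\ge1}]\ge\theta-\gamma.$$
Part (i) with $\delta=\theta-\gamma_0$ now gives $\|q_\eta-q_{\eta'}\|_\infty\le C|\eta-\eta'|$. So $q_\eta$ converges to a solution $q$ as $\eta\to0$. Uniqueness also follows from (i).

The derivative of $\Phi$ at $q$ is $\mathcal M$. Taylor's formula gives, in supremum norm,
$$(I-\mathcal M)(q_\eta-q)=\eta+O(\eta^2).$$
The operator $\mathcal M$ preserves nonnegativity, and
$$\mathcal Mq=\mathbb E_w[vp(1-p)]\le\frac{C\gamma}{1+C\gamma}\,q.\tag{17}$$
Hence $\sum_l\mathcal M^l$ converges and has norm at most $C$. ∎

*Proof of Proposition 2.* By Lemma 6, $p=1+O(\gamma)$ and $q=\tau+O(\gamma)$ uniformly. Thus $\mathbb E_x\mathcal M1=\chi\gamma+O(\gamma^2)$. By (17), the remaining terms of $\mathcal T$ sum to $O(\gamma^2)$.

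For the lower bound, consider the kernel
$$m(x,x')=\frac{\gamma\,\mathbb E_w[v(x,w)p(w)^2v(x',w)]}{q(x)q(x')}.$$
It is symmetric, nonnegative and positive semidefinite. Let $m_l$ be its $l$-th iterate on $L^2(\rho)$. Then
$$\mathbb E_x\mathcal M^l1=\mathbb E\Big[m_l(x,x')\,\frac12\Big(\frac{q(x)}{q(x')}+\frac{q(x')}{q(x)}\Big)\Big]\ge\mathbb Em_l\ge(\mathbb Em)^l .$$
The last step is Jensen's inequality for the spectral measure of the constant function. Since (16) is an equality at $\eta=0$,
$$\mathbb Em=\gamma^{-1}\mathbb E_w[(1-p)^2]\ge\gamma .$$
Summing over $l$ gives $\mathcal T(\gamma)\ge\gamma/(1-\gamma)$. Letting $\gamma\to0$ gives $\chi\ge1$.

If $\tau$ and $\kappa$ are constant, then $p=1-\gamma$, $q=(1-\gamma)\tau$ and $\mathcal M1=\gamma$, so equality holds. Conversely, if $v>0$, equality for $l=1$ forces $q$ and $p$ to be almost surely constant. By (1), so are $\tau$ and $\kappa$. ∎

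## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* By dominated convergence,
$$\frac{\mathcal N}n=\sum_i\frac{\lambda_i}{n\lambda_i+\sigma_0^2}\to0.$$
The assumption on $f_*$ gives $\mathcal A\to0$. Theorem 1(a) and Lemma 1 then yield $R^{\rm clean}\to0$ in probability. Theorem 1(b) yields $R-\sigma^2\mathcal T(n/s)\to0$ in probability. Finally, $n/s\le\mathcal T(n/s)\le Cn/s$ by Proposition 2. ∎

*Corollary 2.* A.4 is preserved when $\sigma_0$ increases. Here $\lambda=n^{-\nu/(\nu+1)}$, so
$$\mathcal A\le\lambda\|f_*\|_{\mathcal H}^2,\qquad \mathcal N/n=O(\lambda^{-1/\nu}/n)=O(\lambda).$$
Theorem 1(a) gives both upper bounds. Theorem 1(b) and Proposition 2 give $\mathbb E[R1_G]\ge(1-o(1))\sigma^2n/s$, which proves that the stated width is necessary. ∎
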